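# A COLLAPSE THRESHOLD FOR THE MINIMUM RIDGE COVARIANCE DETERMINANT ESTIMATOR WITH GAUSSIAN DATA AND A SMALL RIDGE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The minimum ridge covariance determinant estimator keeps $h$ of $n$ observations in dimension $p$, and its breakdown point is the same for every ridge $\lambda>0$. We ask what a very small ridge does to the exact optimal subset. The data are clean and Gaussian with a well-conditioned covariance matrix, and $h/n$ has a limit in $[1/2,1)$. For $|p-h|=o(\sqrt n)$ and $0\le\lambda\le1/n$, we find the leading order of the reduction in the log-determinant due to the search. A phase transition occurs at $|p-h|\sim\nu=\{8\log\binom nh/\log n\}^{1/2}$. Below this threshold, if $\lambda=n^{-\gamma}$ with $\gamma>1$, an explicit positive multiple of $\nu$ eigenvalues of the subset covariance matrix fall to the level of the ridge. The associated outlier rule then flags almost every discarded observation. Above the threshold, or with no ridge, only $o(\nu)$ nonzero eigenvalues are this small.

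*Key words and phrases:* Condensation, high dimension, minimum covariance determinant estimator, random matrices, swamping.

## 1. Introduction

A high-breakdown estimator looks for structure shared by a majority of the observations. There are exponentially many majorities, so it may find structure that is absent from the population.

Let $x_1,\ldots,x_n\in\mathbb R^p$. For a subset $H$ of size $h$, write $\bar x_H$ for its mean and $S_H=h^{-1}\sum_{i\in H}(x_i-\bar x_H)(x_i-\bar x_H)^\top$. The minimum covariance determinant (MCD) estimator of Rousseeuw (1985) minimizes $\det S_H$, and requires $p<h$. Building on Boudt et al. (2020), Li, Jin and Wu (2024) study the minimum ridge covariance determinant (RICD) subset
$$\hat H=\operatorname*{argmin}_{|H|=h}\det(S_H+\lambda I_p).\tag{1.1}$$
Their breakdown theorem holds for all $p$ and all $\lambda>0$. This suggests that a token ridge is enough to carry the MCD across the boundary $p=h$. Is it?

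For clean Gaussian data, it is not. When $p$ is close to $h$ and $\lambda=n^{-\gamma}$ with $\gamma>1$, the selected observations nearly satisfy of the order of $\sqrt{n/\log n}$ spurious linear relations. We determine their number and the sharp width of the window in which they occur. Without the ridge, the relations are tighter but far fewer.

For fixed $p$, the asymptotic theory of the MCD is due to Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2012). Pison, Van Aelst and Willems (2002) correct its determinant by simulation, and Hardin and Rocke (2005) approximate it by a Wishart matrix with reduced degrees of freedom. Cai, Jiang and Li (2021) and Dong et al. (2026) study extreme eigenvalues of principal submatrices of small order. We know of no published result on the spectrum of the minimizer of (1.1) near $p=h$.

Several ideas are borrowed. The balance between the number of subsets and the probability of a small objective is that of the random energy model of Derrida (1981). The transition resembles condensation in sums of random variables (Majumdar, Evans and Zia (2005)). Our construction imposes one random constraint at a time, as Talagrand (1999) and Perkins and Xu (2021) do for the perceptron. Lemma A.1(i) is a bound of the type proved by Szarek (1991).

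Section 2 states the assumptions and the main results, Section 3 applies them to outlier detection, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methods and Properties

### 2.1. Model assumptions

Put
$$d=\min(p,h-1),\qquad k=|h-1-p|,\qquad \Lambda=\log\binom nh,\qquad \nu=\Big(\frac{8\Lambda}{\log n}\Big)^{1/2}.$$

**Condition B1.** The $x_i$ are i.i.d. $N_p(\mu,\Sigma_p)$, and $\|\Sigma_p\|$ and $\|\Sigma_p^{-1}\|$ are bounded.

**Condition B2.** As $n\to\infty$, $h/n$ has a limit in $[1/2,1)$, and $p=O(n)$.

**Condition B3.** $k=o(\sqrt n)$.

Under Condition B2, $\Lambda\asymp n$ and $\nu\asymp\sqrt{n/\log n}$. Thus Condition B3 holds whenever $k/\nu$ is bounded.

Let $\ell_1(H)\le\cdots\le\ell_d(H)$ be the nonzero eigenvalues of $S_H$. The subset $\hat H$ minimizes
$$F_H=\sum_{j=1}^d\log\{\ell_j(H)+\lambda\}.$$
We use this definition also for $\lambda=0$. It then gives the MCD subset if $p<h$, and the $h$ points spanning the simplex of least volume if $p\ge h$. Write $\hat\ell_j=\ell_j(\hat H)$.

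### 2.2. The minimum of the ridge determinant

For $0\le\lambda\le1/n$, let $T=\log\{1/(n\lambda)\}\in[0,\infty]$ and $a_j=(k+2j-1)/2$. Define
$$G=\max\Big\{x+\sum_jt_j:\ \frac{x^2}{2\log n}+\sum_ja_jt_j\le\Lambda,\quad 0\le t_j\le T\Big\}.\tag{2.1}$$
Here $x$ represents a slight shrinkage of many eigenvalues, and $t_j$ represents pushing the $j$th eigenvalue down to $e^{-t_j}/n$. By the Karush–Kuhn–Tucker conditions, the first constraint is tight at the maximizer, and for some $s\in(0,\nu/2]$,
$$x^*=s\log n,\qquad t_j^*=T\ \text{ if }a_j<s,\qquad t_j^*=0\ \text{ if }a_j>s.\tag{2.2}$$
Taking all $t_j=0$ shows that $G\ge(2\Lambda\log n)^{1/2}$. The empirical counterpart of $\sum_jt_j^*$ is
$$\hat D=\sum_{j=1}^d\log_+\frac1{n(\hat\ell_j+\lambda)}.$$

**Theorem 1.** *Assume Conditions B1–B3. For any deterministic sequence $0\le\lambda\le1/n$,*
$$F_{\hat H}=\log\det\Sigma_p-p+\frac k2\log n-\{1+o_P(1)\}G,\qquad \hat D=\sum_jt_j^*+o_P(G).$$

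Up to $o(\sqrt n)$, the first three terms are the mean of $F_H$ for a fixed subset with $\lambda=0$. Thus $G$ measures the effect of the search.

### 2.3. Asymptotic properties of the spectrum

For $b>1$, let $\hat R(b)$ be the number of $j$ with $\hat\ell_j\le n^{-b}$. For a subset chosen independently of the data, this count is $o_P(\nu)$ by Lemma A.1(i).

**Theorem 2.** *Assume Conditions B1–B2. Let $\lambda=n^{-\gamma}$ with $\gamma>1$ fixed, and suppose that $k/\nu\to\kappa\in[0,\infty]$. Put*
$$\rho=\frac12\Big\{\Big(\kappa^2+\frac{1-\kappa^2}{\gamma}\Big)^{1/2}-\kappa\Big\}\ \text{ if }\kappa<1,\qquad \rho=0\ \text{ if }\kappa\ge1.$$
*Then $\hat R(b)/\nu$ converges in probability to $\rho$ for each $b\in(1,\gamma)$, and to zero for each $b>\gamma$.*

For $\kappa<1$, therefore, about $\rho\nu$ eigenvalues have size $\lambda^{1+o(1)}$. At $p=h$, their number is asymptotic to $\{2\Lambda/\log(1/\lambda)\}^{1/2}$. The threshold $\kappa=1$ does not depend on $\gamma$. Subsets with of the order of $\nu$ eigenvalues below $\lambda$ exist for every finite $\kappa$ (Remark A.1). The transition concerns whether the criterion prefers them.

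**Theorem 3.** *Assume Conditions B1–B3. Let $\lambda=0$ and $k/\nu\to\kappa\in[0,\infty]$. Then $\hat R(b)=o_P(\nu)$ for each $b>1$, and the following hold.*

*(i) If $\kappa\ge1$, then $G\sim(2\Lambda\log n)^{1/2}$ and $\hat D=o_P(G)$.*

*(ii) If $\kappa<1$, then $P(\hat\ell_1\le n^{-b})\to1$ for every $b$, and*
$$G\sim\frac{2\Lambda(1+\kappa^2)}{k+1},\qquad \frac{\hat D}{G}\xrightarrow{P}\frac{1-\kappa^2}{1+\kappa^2}.$$

*(iii) If $k$ is fixed, then $\hat\ell_1=\binom nh^{-2/(k+1)+o_P(1)}$ and $\hat\ell_2\ge e^{-o_P(n)}$.*

The following heuristic explains the threshold. A Wishart determinant is a product of independent $\chi_j^2$ variables, $k<j\le k+d$. The cheapest way to lower it is to remove the same number of degrees of freedom from each factor, and $\binom nh$ trials can pay for the removal of $\nu$ of them. When $k<\nu$, the smallest factors do not have that many to lose.

## 3. Consequences for Outlier Detection

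Rule (2.5) of Li, Jin and Wu (2024) flags $x_i$ when
$$d_i^2=(x_i-\bar x_{\hat H})^\top(S_{\hat H}+\lambda I_p)^{-1}(x_i-\bar x_{\hat H})>p\Theta^{(1)}+z_\alpha(2p\Theta^{(2)})^{1/2},\tag{3.1}$$
where $z_\alpha$ is the upper normal quantile. Let $e_1,\ldots,e_h$ consist of the $d$ numbers $\lambda/(\hat\ell_j+\lambda)$ and $h-d$ ones, and let $\bar e$ be their mean. The definitions (2.4) of that paper can be written as
$$p\Theta^{(1)}=\frac{h(1-\bar e)}{\bar e},\qquad p\Theta^{(2)}=\frac{\sum_i(e_i-\bar e)^2}{\bar e^4}.\tag{3.2}$$

**Theorem 4.** *Under the assumptions of Theorem 2, let $\kappa<1$, and fix $\alpha\in(0,1)$ and $\eta>0$. With probability tending to one, the cutoff in (3.1) is at most $n^{3/2+\eta}$, while $d_i^2\ge n^{\gamma+1/2-\eta}$ for all but $O(\sqrt{n\log n})$ indices $i\notin\hat H$. Hence at least $n-h-o_P(n)$ clean observations are flagged.*

With the default $h=[n/2]+1$, this is half of the sample, at every nominal level. The next result shows why $1/n$ is the relevant scale for the ridge.

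**Proposition 1.** *Under Conditions B1–B3, there is a constant $C$ such that, with probability tending to one, $\operatorname{tr}(S_H+\lambda I_p)^{-1}\le Cn/\sqrt\lambda$ for all $H$ and all $\lambda\ge1/n$.*

By Theorem 2, $\hat H$ violates this bound by a power of $n$ whenever $\gamma>1$ and $\kappa<1$.

## 4. Conclusion

Near $p=h$, a ridge $n^{-\gamma}$ with $\gamma>1$ does not prevent the optimal subset of a Gaussian sample from degenerating. It caps the reward for flattening the subset in one direction, and the minimizer responds by flattening it in many.

The results concern the exact minimizer. We make no claim about the output of concentration steps, or about ridges in the range $[0.05,200]$ used in the simulations of Li, Jin and Wu (2024). The results are also of first order. Above the threshold they do not exclude $o(\nu)$ very small eigenvalues. For $\lambda=0$, we have shown that a single eigenvalue carries the collapse only when $k$ is fixed.

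## Appendix

We first prove four lemmas and then the main results. Positive constants $c,C$ may change from line to line, and "w.h.p." means with probability tending to one.

**Lemma A.1.** *Let $M$ be a $(d+k)\times d$ standard Gaussian matrix, where $d,k=O(n)$ are arbitrary in this lemma. Let $y_1<\cdots<y_d$ be the eigenvalues of $M^\top M$.*

*(i) If $r+k\ge\log n$, then $P(y_r\le x)\le\{Cnx/(r+k)^2\}^{r(r+k)/2}$.*

*(ii) Outside an event of probability $O(ne^{-2n})$, we have $y_r\ge cr^2/n$ for all $r\ge\sqrt n$, and*
$$\sum_j\min(1,x/y_j)\le C\sqrt{nx}\quad\text{for all }x\ge1.\tag{A.1}$$
*Outside such an event, $\sum_j\log(1+1/y_j)\le C\sqrt n$ if $k\ge\sqrt n$, and $cn\le y_1\le y_d\le Cn$ if $k/n$ is bounded away from zero.*

**Proof.** The ordered eigenvalues have the density (Muirhead (1982, Chap. 3))
$$Z_{d,k}^{-1}\prod_{i<j}(y_j-y_i)\prod_jy_j^{(k-1)/2}e^{-y_j/2},$$
where
$$\log Z_{d,k}=g(d)+g(d+k)-g(k)-\frac d2\log2\pi,\qquad g(v)=\sum_{j=1}^v\log\{2^{j/2}\Gamma(j/2)\}.$$
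For any $r$,
$$\prod_{i<j}(y_j-y_i)\le\prod_{j\le r}y_j^{j-1}\prod_{j>r}y_j^r\prod_{r<i<j}(y_j-y_i).\tag{A.2}$$
So the density of $(y_1,\ldots,y_r)$ is at most $(Z_{d-r,k+2r}/Z_{d,k})\prod_{j\le r}y_j^{a_j-1}$.

By Stirling's formula, $g(j)-g(j-1)=\psi(j)+O(\log n)$, where $\psi(v)=v(\log v-1)/2$. Since $\psi$ is convex and $\psi'(v)=(\log v)/2$,
$$\begin{aligned}\log\frac{Z_{d-r,k+2r}}{Z_{d,k}}&=\sum_{i=1}^r\{\psi(d+k+i)-\psi(d-r+i)\}-\sum_{j=k+1}^{k+2r}\psi(j)+O(r\log n)\\&\le\frac{r(r+k)}2\log\frac{Cn}{(r+k)^2}\end{aligned}$$
when $r+k\ge\log n$. Integration gives (i). Taking $x=cr^2/n$ gives the first claim in (ii), and (A.1) follows by splitting the sum at $j=\sqrt{nx}$.

The last display is at most $Cn$. If $k\ge\sqrt n$, summing over the number of eigenvalues below one therefore gives $E\prod_j(y_j\wedge1)^{-k/4}\le e^{Cn}$. Markov's inequality and (A.1) then bound $\sum_j\log(1+1/y_j)$. The final claim follows from (i) with $r=1$ and the usual tail bound for $\|M\|$. ∎

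From now on, write $x_i=\mu+\Sigma_p^{1/2}z_i$, and let $Z$ have rows $z_i^\top$. Let $\Pi_H$ project $\mathbb R^n$ onto the vectors supported on $H$ with sum zero. The nonzero eigenvalues $y_j=y_j(H)$ of $Z^\top\Pi_HZ$ have the law in Lemma A.1. Hence part (ii) holds w.h.p. for all $H$ simultaneously.

Lemmas A.2–A.4 assume Conditions B2–B3. Put $\tau=1/\log n$ and
$$B=d\log d-d+\frac k2\log n,\qquad U=B-\sum_j\log(y_j\vee\tau),\qquad t_j=\log_+\frac\tau{y_j}.$$

**Lemma A.2.** *We have*
$$\max_H\Big\{\frac{U_+^2}{2\log n}+\sum_ja_jt_j\Big\}\le\Lambda+o_P(n).$$

**Proof.** Fix $H$ and $\sigma\in[0,\nu]$ with $2\sigma$ an integer. Let $\mathcal A_r$ be the event that exactly $r$ eigenvalues are below $\tau$. By Lemma A.1(ii), only $r\le\sqrt n$ need be considered. We claim that, uniformly in $r$ and $\sigma$,
$$E\Big[\exp\Big\{\sigma U+(1-\tau)\sum_ja_jt_j\Big\};\mathcal A_r\Big]\le\exp\Big\{\frac{\sigma^2}2\log n+o(n)\Big\}.\tag{A.3}$$

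Let $q=\max(r,\lceil\sigma-k/2\rceil)\le\sqrt n$ and $k'=k+2q-2\sigma\ge0$. Apply (A.2) with $q$ in place of $r$. The integral over $y_{q+1},\ldots,y_d$ is at most $Z_{d-q,k'}$. Each $j\le r$ contributes at most
$$\int_0^\tau y^{a_j-1}\tau^{-\sigma}(\tau/y)^{(1-\tau)a_j}\,dy\le2\tau^{a_j-\sigma-1}.$$
For $r<j\le q$ we have $a_j-\sigma<1/2$, so $\int_\tau^\infty y^{a_j-\sigma-1}e^{-y/2}dy$ obeys the same bound. Since $(\sigma+1)q\log\log n=o(n)$, the left side of (A.3) is at most
$$e^{\sigma B+o(n)}\,\tau^{q^2/2}\,Z_{d-q,k'}/Z_{d,k}.$$

For $v=O(\sqrt n)$, with $v\ge0$ in the second formula,
$$g(d+v)-g(d)=v\psi(d)+\frac{v^2}4\log n+O(v^2)+o(n),\qquad g(v)=\frac{v^2}4\log v+O(v^2)+o(n).$$
Use $2q^2+2(k+q-2\sigma)^2-k'^2=(k-2\sigma)^2$ and $k,\sigma=o(\sqrt n)$ to obtain
$$\log\frac{Z_{d-q,k'}}{Z_{d,k}}=-\sigma B+\frac{\sigma^2}2\log n+\frac{k'^2}8\log\frac n{k'^2}+O(q^2)+o(n).$$
Fix a small $\eta>0$. If $q\le\eta\sqrt n$, the third and fourth terms are at most $C\eta^2\log(1/\eta)n$. Otherwise they are at most $Cn$, and are absorbed by $\tau^{q^2/2}$. This proves (A.3).

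By Markov's inequality and a union bound, uniformly over all $H$ and all such $\sigma$,
$$\sigma U-\frac{\sigma^2}2\log n+(1-\tau)\sum_ja_jt_j\le\Lambda+o_P(n).$$
The choice $\sigma=0$ shows that the factor $1-\tau$ may be removed. The choice $\sigma=\nu/2+O(1)$ gives $U\le\{1/2+o_P(1)\}\nu\log n$. We may therefore take $\sigma$ nearest to $U_+/\log n$, which proves the lemma. ∎

To construct good subsets, we reveal the data one vector at a time. Let $m=[n/\log^3n]$, $m_1=\lceil\sqrt n\rceil$ and $I_0=\{1,\ldots,m+1\}$. Fix $\epsilon\in(0,1)$. For small enough $\delta>0$, greedy selection gives a deterministic family $\mathcal H_0$ of $h$-subsets containing $I_0$ such that
$$\log|\mathcal H_0|\ge(1-\epsilon/2)\Lambda,\qquad |H\setminus H'|\ge\delta n\ \text{ for distinct }H,H'\in\mathcal H_0.$$
For $H\in\mathcal H_0$, define a matrix $M_H$ and a space $E_H$ as follows.

- If $p\le h-1$, let $M_H=\Pi_HZ$ and $E_H=\operatorname{ran}\Pi_H$.
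- If $p>h-1$, let $M_H=Z^\top O_H$ and $E_H=\mathbb R^p$. The columns of $O_H$ are an orthonormal basis of $\operatorname{ran}\Pi_H$, and the last $m$ of them are a fixed basis of $\operatorname{ran}\Pi_{I_0}$.

In both cases $\dim E_H=d+k$, the $d$ columns of $M_H$ are i.i.d. standard Gaussian in $E_H$, and $M_H^\top M_H$ has eigenvalues $y_j(H)$.

Label the columns, from first to last, by $j=d+k,\ldots,k+1$. Let $V_{H,j}$ be the orthogonal complement in $E_H$ of the columns preceding column $j$. It has dimension $j$, and we write $P_{H,j}$ for its projection. Let $R_{H,j}\sim\chi_j^2$ be the squared length of the projection of column $j$ onto $V_{H,j}$. The Gram determinant of an initial set of columns is the product of their $R_{H,j}$. For $j\le m$, column $j$ is the projection onto $E_H$ of a standard Gaussian vector $\xi_j$. This vector is common to all $H$ and independent of everything revealed earlier.

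**Lemma A.3.** *W.h.p., for all distinct $H,H'\in\mathcal H_0$ and all $m_1\le j\le m$,*
$$\|P_{H,j}P_{H',j}\|_F^2\le Cj^2/n,\qquad \|P_{H,j}P_{H',j}\|\le1-c.$$

**Proof.** It suffices to bound the failure probability for one pair and one $j$ by $O(ne^{-2n})$. All estimates below hold outside events of this probability.

Let $K,K'$ be independent uniform $(j+1)$-dimensional subspaces of a space $K_0$ of dimension between $\delta n$ and $Cn$. Write $K'=\operatorname{ran}\Gamma$ with $\Gamma$ Gaussian. By Lemma A.1(ii), the singular values of $\Gamma$ and of $(I-P_K)\Gamma$ lie in $[c\sqrt n,C\sqrt n]$. If $W$ is independent of $\Gamma$, with $\|W\|\le1$ and rank at most $j+1$, a chi-square tail bound gives $\|W\Gamma\|_F^2\le C(j^2+n)$. Therefore
$$\|WP_{K'}\|_F^2\le Cj^2/n,\qquad |v-v'|\ge c|v'|\quad(v\in K,\ v'\in K').\tag{A.4}$$
Put $I=H\cap H'$, $J=H\setminus I$ and $J'=H'\setminus I$.

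Suppose that $p>h-1$. Let $L$ be the orthogonal complement in $\operatorname{ran}\Pi_I$ of the basis vectors with labels at most $j$. Take
$$K_0=(Z^\top L)^\perp,\qquad K=K_0\cap(Z^\top\operatorname{ran}\Pi_J)^\perp,$$
and define $K'$ using $J'$. Given $K_0$, these are independent uniform subspaces of dimension $j+1$, and they contain $V_{H,j}$ and $V_{H',j}$, respectively. Apply (A.4) with $W=P_K$.

Suppose that $p\le h-1$. The orthogonal complement in $\mathbb R^n$ of the first $h-1-j$ columns of $Z$ is uniform. Represent it as the range of an $n\times(n-h+1+j)$ Gaussian matrix $X$, whose singular values lie in $[c\sqrt n,C\sqrt n]$. With subscripts denoting sets of rows, take
$$K_0=\ker X_{(H\cup H')^c},\qquad K=\ker X_{H^c},\qquad K'=\ker X_{H'^c}.$$
Given $K_0$ and $X_I$, the spaces $K,K'$ are independent and uniform of dimension $j+1$. Moreover, $V_{H,j}\subset XK$ and $V_{H',j}\subset XK'$. For $v\in K$ and $v'\in K'$, we have $\langle Xv,Xv'\rangle=v^\top X_I^\top X_Iv'$. The first bound now follows from (A.4) with $W=P_KX_I^\top X_I/\|X_I\|^2$. The second follows from $|Xv-Xv'|\ge c|Xv'|$. ∎

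**Lemma A.4.** *Let $\sigma\ge0$, $1\le r=o(\sqrt n)$ and $u_1=\cdots=u_{r-1}\ge u_r\ge0$ be deterministic, with*
$$\frac{\sigma^2}2\log n+\sum_{j\le r}a_ju_j\le(1-\epsilon)\Lambda.\tag{A.5}$$
*Put $\omega=e^{-u_1}$. Then*
$$\min_H\sum_j\log(y_j+\omega)\le B-\sigma\log n-\{1-o_P(1)\}\sum_ju_j+O_P(\sqrt n).$$

**Proof.** We thin a family $\mathcal F$, initially $\mathcal H_0$, as the columns are revealed. The total loss in $\log|\mathcal F|$ will be at most the left side of (A.5) plus $o(n)$. Thus $|\mathcal F|\ge e^{\epsilon\Lambda/3}$ throughout. We stop if a bound in Lemma A.3 fails, which is known before the corresponding column is revealed.

*Step 1: columns $j>m$.* Keep the subsets with $\prod_{j>m}(R_{H,j}/j)\le n$. The product has mean one, so w.h.p. at least half remain.

*Step 2: columns $m\ge j>m_1$.* Put $\theta=2\sigma/j$, which is $o(1)$ uniformly, and
$$w_H=(1-\theta)^{-j/2}\exp\Big\{-\frac{\theta R_{H,j}}{2(1-\theta)}\Big\}.$$
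This is the likelihood ratio of $N(0,I-\theta P_{H,j})$ to $N(0,I)$ at $\xi_j$. Given the past, $Ew_H=1$ and
$$Ew_Hw_{H'}=\det(I-\theta^2P_{H,j}P_{H',j})^{-1/2}\le\exp(\theta^2\|P_{H,j}P_{H',j}\|_F^2).$$
The right side is $1+O(1/\log n)$ for $H\ne H'$ by Lemma A.3, and $e^{o(n)}$ for $H=H'$. So the average of $w_H$ over $\mathcal F$ has variance $O(1/\log n)$.

Call $H$ typical if $|R_{H,j}/(1-\theta)-j|\le\sqrt j\log n$. Under the tilted law $R_{H,j}/(1-\theta)\sim\chi_j^2$, so $E(w_H;H\text{ not typical})\le n^{-2}$. With probability $1-O(1/\log n)$, the typical subsets therefore have total weight at least $|\mathcal F|/2$. In that case we call the column a success and keep the typical subsets. Each of them has
$$\log w_H\le\{1+o(1)\}\frac{\sigma^2}j+\frac{\sigma\log n}{\sqrt j},$$
so $\log|\mathcal F|$ falls by at most this amount plus $\log2$. After a failure, keep the subsets with $R_{H,j}\le j+\sqrt j\log n$. W.h.p., these form at least half of $\mathcal F$ at every column.

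Summing over $j$, the loss is at most $(\sigma^2/2)\log n+o(n)$. Also $\sum_j2\sigma/j=\sigma\log n+o(\sqrt n)$, and the failures contribute $O(\sigma)$ to this sum in expectation. Let $A_H$ consist of the columns with $j>m_1$. Since $\sqrt m\log n=o(\sqrt n)$, all survivors satisfy
$$\log\det A_H^\top A_H\le\sum_{j=m_1+1}^{d+k}\log j-\sigma\log n+O_P(\sqrt n).\tag{A.6}$$

*Step 3: columns $m_1\ge j>j_0=k+r$.* No subset is removed. Write $P_H=P_{H,j_0}$, fix $\eta\in(0,1)$, and call a pair $H\ne H'$ bad if $\|P_HP_{H'}\|_F>\eta$.

Given Steps 1 and 2, $V_{H,j_0}$ is uniform in $V_{H,m_1}$. Represent it as the range of an $m_1\times j_0$ Gaussian matrix $\Gamma$, and put $W=P_{H',m_1}P_{H,m_1}$. Then $\|W\|\le1$, $\|W\|_F\le C$ and
$$\|P_HP_{H'}\|_F\le\|W\Gamma\|_F/s_{\min}(\Gamma).$$
As $j_0=o(m_1)$, Gaussian concentration shows that the pair is bad with probability at most $e^{-c_\eta\sqrt n}$. This bounds the expectation of the fraction $\beta$ of bad pairs in $\mathcal F^2$.

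*Step 4: the last $r$ columns.* The projections $P_H$ now stay fixed. A subset passes the first of these columns if $|P_H\xi_{j_0}|^2\le j_0e^{-u_r}$. Let $f_H$ be the unit vector along $P_H\xi_{j_0}$. A subset passes a later column if
$$\langle f_H,\xi_j\rangle^2\le e^{-u_r},\qquad |(P_H-f_Hf_H^\top)\xi_j|^2\le j_0\omega.$$
The conditional probability $\pi$ of passing does not depend on $H$. It is at least $c^{j_0}e^{-j_0u_r/2}$ for the first column, and at least $c^{j_0}e^{-\{u_r+(j_0-1)u_1\}/2}$ for the others. The product of these $r$ bounds is $\exp\{-\sum_ja_ju_j-o(n)\}$.

Call a column a success if at least $\pi|\mathcal F|/2$ subsets pass, and in that case keep only those. Otherwise leave $\mathcal F$ unchanged. This gives the loss announced at the start, and $\pi|\mathcal F|\ge e^{\epsilon\Lambda/3}$ at every column.

Given $P_H\xi_j$, the vector $P_{H'}\xi_j$ is Gaussian on $V_{H',j_0}$ with covariance $I-P_{H'}P_HP_{H'}$. The passing set is symmetric and convex, so centering this Gaussian can only increase its probability (Anderson (1955)). Comparing densities and using Lemma A.3, we obtain for $H\ne H'$
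$$P(H\text{ and }H'\text{ pass})\le\pi^2\det(I-P_{H'}P_HP_{H'})^{-1/2}\le\pi^2\exp(C\|P_HP_{H'}\|_F^2).$$
This is at most $C\pi^2$ for every such pair, and at most $(1+C\eta^2)\pi^2$ unless the pair is bad.

It follows that each column multiplies $E\beta$ by at most a constant. Since $r=o(\sqrt n)$, we have $E\beta=o(1)$ throughout. By Chebyshev's inequality, the conditional probability of failure is at most $C\{\eta^2+\beta+(\pi|\mathcal F|)^{-1}\}$. As $\eta$ is arbitrary, each column fails with probability $o(1)$, uniformly. Thus the first column succeeds w.h.p., and the number of successes is $r'=r-o_P(r)$.

*Step 5: the determinant.* Take a surviving $H$, and reorder the columns as $M_H=(A,Y_1,Y)$. Here $A=A_H$, and $Y$ holds the $r'$ successes of Step 4. Put $\Xi=\omega\sqrt n\,I+Y^\top P_HY$. By construction, $Y^\top P_HY=vv^\top+\Delta$, where $|v|^2\le2\sqrt n\,e^{-u_r}$, $\Delta\succeq0$ and $\operatorname{tr}\Delta\le r'\sqrt n\,\omega$. The matrix determinant lemma and the arithmetic–geometric mean inequality give
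$$\det\Xi\le3(2\sqrt n)^{r'}\omega^{r'-1}e^{-u_r}.\tag{A.7}$$

Let $A'=(A,Y_1)$, let $\tilde Y$ be the projection of $Y$ onto $\operatorname{ran}A'$, and let $\tilde M=(A',\tilde Y)$. The complement of $\operatorname{ran}A'$ in $E_H$ lies in $V_{H,j_0}$. Hence $M_H^\top M_H+\omega I\preceq\tilde M^\top\tilde M+\operatorname{diag}(\omega I,\Xi)$. By Sylvester's identity,
$$\begin{aligned}\det(M_H^\top M_H+\omega I)&\le\det\Xi\cdot\det\nolimits_{\operatorname{ran}A'}(\omega I+A'A'^\top+\omega\tilde Y\Xi^{-1}\tilde Y^\top)\\&\le\det\Xi\cdot\det(I+AA^\top+Y_1Y_1^\top+n^{-1/2}YY^\top).\end{aligned}$$
The second line uses $\omega\le1$, $\omega\Xi^{-1}\preceq n^{-1/2}I$, and the fact that compressing a matrix $\succeq I$ cannot increase its determinant.

Let $Q=(I+AA^\top)^{-1}$ on $E_H$. By Hadamard's inequality, the last determinant is at most
$$\det(I+A^\top A)\;n^{(m_1-k-r')/2}\exp\Big(n^{-1/2}\sum_zz^\top Qz\Big),$$
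where $z$ runs over the columns of $(Y_1,Y)$. Apply Lemma A.1(ii) to $A$, with $m_1$ in place of $k$. W.h.p., for all $H\in\mathcal H_0$,
$$\log\det(I+A^\top A)\le\log\det A^\top A+C\sqrt n,\qquad \operatorname{tr}Q\le C\sqrt n.$$
For fixed $H$, the $m_1-k$ columns $z$ are independent of $Q$, and $\|Q\|\le1$. A Chernoff bound then gives $\sum_zz^\top Qz\le Cn$ for all $H$, w.h.p. Finally,
$$\sum_{j=m_1+1}^{d+k}\log j+\frac{m_1-k}2\log n=B+O(\sqrt n).$$
Combining these bounds with (A.6) and (A.7) proves the lemma. ∎

**Remark A.1.** Suppose that $k=O(\nu)$. Take $\sigma=0$, all $u_j=(b+1)\log n$, and $r$ a small multiple of $\nu$. A survivor has $M_H$ within $\|P_HY\|_F$ of a matrix of rank $d-r'$. It therefore has of the order of $\nu$ eigenvalues below $n^{-b}$.

**Proof of Theorem 1.** The $h\ell_j$ are the nonzero eigenvalues of $\Pi_HZ\Sigma_pZ^\top\Pi_H$, so
$$c\le n\ell_j/y_j\le C.\tag{A.8}$$
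The ratio $\prod_j(h\ell_j/y_j)$ is the determinant of a compression of $\Sigma_p$ to a subspace of codimension at most $k$. By interlacing, it equals $e^{O(k)}\det\Sigma_p$. By (A.8), $\log(1+\lambda/\ell_j)$ and $\log(1+n\lambda/y_j)$ differ by at most $C\min(1,1/y_j)$. Put $F_0=\log\det\Sigma_p-p+(k/2)\log n$ and $\bar t_j=t_j\wedge T$. Using (A.1), we obtain, w.h.p. and uniformly in $H$,
$$F_0-F_H=B-\sum_j\log(y_j+n\lambda)+O(\sqrt n)=U+\sum_j\bar t_j+O(\sqrt n\log\log n).\tag{A.9}$$
In the same way, $\hat D=\sum_j\bar t_j(\hat H)+O(\sqrt n\log\log n)$. These errors are $o(G)$.

Apply Lemma A.4 with $\sigma=(1-\epsilon)s$ and $u_j=(1-\epsilon)t_j^*$. By (2.2), these have the required form with $r=O(\nu)$, and $e^{-u_1}\ge n\lambda$. Since $\epsilon$ is arbitrary,
$$F_0-F_{\hat H}\ge G-o_P(G).\tag{A.10}$$

For the reverse bound, let $x=U_+$. Subtract the tight constraint of (2.1) from Lemma A.2 and use (2.2). Uniformly in $H$,
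$$\frac{(x-x^*)^2}{2\log n}+\sum_j|a_j-s|\,|\bar t_j-t_j^*|+\sum_ja_j(t_j-\bar t_j)\le s\Big(G-x-\sum_j\bar t_j\Big)+o_P(n).\tag{A.11}$$
Also $\Lambda\le sG\le3\Lambda$, by (2.2) and the inequality $ra_{r+1}\le3\sum_{j\le r}a_j$. The left side of (A.11) is nonnegative, so $x+\sum_j\bar t_j\le G+o_P(G)$. With (A.9) and (A.10), this proves the first assertion.

It also shows that $x+\sum_j\bar t_j=G+o_P(G)$ at $\hat H$. Consequently,
$$\text{the left side of (A.11) is }o_P(n)\text{ at }H=\hat H.\tag{A.12}$$
In particular, $x=x^*+o_P(G)$, which gives the assertion about $\hat D$. ∎

**Proof of Theorem 2.** First let $\kappa=\infty$, and fix $\eta>0$. By (A.8) and Lemma A.1(i), a given subset has at least $\eta\nu$ nonzero eigenvalues below $n^{-b}$ with probability at most $\exp(-c\eta\nu k\log n)$. This is $o(2^{-n})$, so a union bound suffices.

Now let $\kappa<\infty$, so that Condition B3 holds. Here $T=(\gamma-1)\log n$. The number of $j$ with $a_j<s$ is $r=(s-k/2)_++O(1)$. The tight constraint reads
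$$s^2+(\gamma-1)(s^2-k^2/4)_+=\nu^2/4+O(\nu),$$
and solving it gives $r/\nu\to\rho$.

Let $1<b<\gamma$. By (A.8), $\bar t_j\ge c\log n$ for $j\le\hat R(b)$, and $\bar t_j\le T-c\log n$ for $j>\hat R(b)$. The $a_j$ have unit spacing. Hence the second term in (A.11) is at least $c(|\hat R(b)-r|-1)_+^2\log n$, and (A.12) gives $\hat R(b)=r+o_P(\nu)$.

If $b>\gamma$, then $t_j-\bar t_j\ge c\log n$ for $j\le\hat R(b)$. The third term in (A.11) is then at least $c\hat R(b)^2\log n$, so $\hat R(b)=o_P(\nu)$. ∎

**Proof of Theorem 3.** Since $T=\infty$, we have $s=\min(a_1,\nu/2)$, $t_j^*=0$ for $j\ge2$, and
$$t_1^*=\frac{2\Lambda}{k+1}\Big\{1-\frac{(k+1)^2}{\nu^2}\Big\}_+.$$
The formulas for $G$ and $\hat D$ follow from Theorem 1. By (A.12),
$$\sum_j(j-1)t_j(\hat H)=o_P(n).\tag{A.13}$$
This gives $\hat R(b)=o_P(\nu)$. Together with the formula for $\hat D$, it also gives (iii).

Finally, let $\kappa<1$, so that $s=a_1$. On the event $t_1\le K\log n$, split the sum at $j=\eta s+1$ and use (A.13):
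$$\sum_jt_j\le(\eta s+1)K\log n+\frac{o_P(n)}{\eta s}\le\{\eta K+o_P(1)\}G.$$
For small $\eta$, this contradicts the positive limit of $\hat D/G$. So the event has probability tending to zero for each $K$, which completes (ii). ∎

**Proof of Theorem 4.** Choose $b\in(1,\gamma)$ with $\gamma-b<\eta$, and put $r=[\rho\nu/2]$. By Theorem 2, w.h.p. $\hat\ell_r\le n^{-b}$, so $h\bar e\ge rn^{b-\gamma}/2$. Since $\sum_i(e_i-\bar e)^2\le h\bar e$ and $h\bar e\ge1$, (3.2) bounds the cutoff by $Ch/\bar e\le n^{3/2+\eta}$.

For fixed $H$, let $P_r$ project onto the eigenvectors of $S_H$ for $\ell_1,\ldots,\ell_r$. Given the observations in $H$, the vectors $P_r(x_i-\bar x_H)$, $i\notin H$, are independent with densities at most $C^r$. For small $c$, each has squared length below $cr$ with probability at most $e^{-r}$. The probability that this happens for more than $2n/r$ indices, for some $H$, is at most $4^ne^{-2n}\to0$. All other $i\notin\hat H$ have $d_i^2\ge crn^b/2\ge n^{\gamma+1/2-\eta}$. Taking $\eta<(\gamma-1)/2$ gives the last assertion. ∎

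**Proof of Proposition 1.** By (A.8) and (A.1) with $x=n\lambda$, the nonzero eigenvalues contribute at most $C\lambda^{-1}(n^2\lambda)^{1/2}$. The zero eigenvalues contribute at most $k/\lambda\le n/\sqrt\lambda$. ∎
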